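# Admissible interior points for the extended supporting hyperplane algorithm: sharp depth exponents

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended supporting hyperplane (ESH) algorithm for convex mixed-integer nonlinear programming (MINLP) generates its cuts by line searches from an interior point. In this paper it is determined how close to the boundary this point may be placed. The depth of a point is its slack in the nonlinear constraints, which are assumed to involve $n\ge2$ variables. These constraints, the variable bounds and a positive tolerance are kept fixed. If the interior point may change in every iteration and its depth is at least $h$, then $O(h^{-\alpha_n})$ iterations suffice, where
$$\alpha_n=\frac{n-2}{2}+\min\Big\{\frac{2}{n+2},\frac1{n-1}\Big\}.$$
In the worst case over the linear and integer constraints, this bound is attained up to a polylogarithmic factor, even with one smooth nonlinear constraint. Depth $k^{-p}$ in iteration $k$ guarantees termination if $p<1/\alpha_n$. If $p>1/\alpha_n$, the algorithm can run forever when ties in the subproblems are broken unfavorably. For a fixed interior point and $n\ge3$, the sharp exponent is instead $(n-2)/2$. It is attained with a second-order cone constraint and an interior point next to the optimal solution.

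**Keywords** Convex MINLP · Extended supporting hyperplane algorithm · Interior point · Slater's condition · Iteration complexity

## 1 Introduction

Many algorithms for convex MINLP replace the nonlinear constraints by a polyhedral relaxation, which is refined until its solution is nearly feasible. Outer approximation [5] linearizes at solutions of nonlinear subproblems. The extended cutting plane algorithm [17], like Kelley's method [9], linearizes at the solution of the relaxation. The ESH algorithm of Kronqvist, Lundell and Westerlund [10], like Veinott's method [16], linearizes where the segment from that solution to an interior point crosses the boundary.

The interior point is thus the characteristic parameter of the ESH algorithm. In [10] it is computed once from a minimax problem, and convergence is proven for any fixed point of positive depth. The extension to nonsmooth constraints is given in [6]. Serrano, Schwarz and Gleixner [13] showed that the algorithm is Kelley's method applied to the gauge function centered at the interior point. This also requires the point to be fixed.

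There are, however, reasons to use shallow and changing points. In [10, Sect. 5] it is suggested that a point near an optimal solution would be advantageous, and optimal solutions typically lie on the boundary. The SHOT solver can update its interior point with primal solutions [11], and the inner point also moves in the in-out method of Ben-Ameur and Neto [2]. For outer approximation, Tamm and Kronqvist [14] recently connected a nearly violated Slater condition to failures of separation.

In this paper the following question is considered: *how fast may the interior points approach the boundary before the algorithm stops working?* No earlier treatment of this question is known to the author. For depth $h$, the packing argument behind the classical convergence proofs gives $O(h^{-n})$ iterations. The approximation technique of Dudley [4] and Bronshtein and Ivanov [3] gives $O(h^{-(n-1)/2})$, see Remark 1. The latter exponent might be expected to be the answer, but it is too large for every $n\ge3$. The correct exponents for changing interior points are
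$$\alpha_2=\tfrac12,\quad \alpha_3=\tfrac9{10},\quad \alpha_4=\tfrac43,\quad \alpha_5=\tfrac74,\quad\alpha_6=\tfrac{11}5,\ \dots$$
In particular, depth $1/k$ in iteration $k$ guarantees termination, for all problems and all choices of subproblem solutions, if and only if $n\le3$.

Several ideas from elsewhere are used. Adding a normal vector to its contact point is the device of [3,4]. Playing the volume of a set against that of its polar has been used for polytope approximation in [1,12]. The counting of nearly flat boundary segments is related to the theorem of Ewald, Larman and Rogers [7]. The worst-case instances contain a discrete version of Whitney's function that is nonconstant on a connected set of critical points [18], and they are smoothed as in [15].

The algorithm, a first example and the upper bounds are given in Sect. 2. The matching instances are constructed in Sect. 3, and the resulting thresholds are compared in Sect. 4. Open questions and conclusions follow in Sects. 5 and 6.

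## 2 The ESH algorithm with variable interior points

The problems considered are feasible problems of the form
$$\min\ c^Tx\quad\text{subject to}\quad x\in L\cap Y,\quad F(x)\le0. \tag{P}$$
Here $L$ is given by linear constraints and finite variable bounds, $Y$ by the integer restrictions, and $F$ is the maximum of the nonlinear constraint functions. It is assumed that $F$ depends on $n\ge2$ of the variables and is a finite convex function on $\mathbb R^n$. The number of other variables is arbitrary.

In the analysis, points are identified with their $n$ nonlinear coordinates. The box defined by the bounds on these coordinates is denoted by $X$, and $C=\{x\in X\mid F(x)\le0\}$. As in [10], an interior point is a point $z\in X$ with $F(z)<0$; it need not satisfy the other constraints. The number $-F(z)$ is called its *depth*.

**Algorithm 1** ESH with variable interior points

Fix $\varepsilon>0$, set $\Omega_0=L$, and repeat for $k=1,2,\dots$

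1. Find a minimizer $x_k$ of $c^Tx$ in $\Omega_{k-1}\cap Y$. If $F(x_k)\le\varepsilon$, stop.
2. Choose an interior point $z_k$, and set $h_k=-F(z_k)$.
3. Find the point $y_k$ between $z_k$ and $x_k$ with $F(y_k)=0$.
4. Choose $\xi_k\in\partial F(y_k)$, define $l_k(x)=\xi_k^T(x-y_k)$, and set $\Omega_k=\{x\in\Omega_{k-1}\mid l_k(x)\le0\}$.

### 2.1 ESH sequences

An *ESH sequence* is a finite or infinite sequence of terms $(x_k,z_k,y_k,\xi_k)$, related as in Steps 2–4, such that
$$x_k\in X,\qquad F(x_k)>\varepsilon,\qquad l_j(x_k)\le0\quad\text{for all }j<k. \tag{1}$$
Every subsequence of an ESH sequence is an ESH sequence. The iterations with $F(x_k)>\varepsilon$ in any run form one. This remains true if integer-relaxed problems are solved, if subproblems are stopped at nonoptimal feasible solutions, or if further cuts are added. The upper bounds will therefore cover these features of [10] as well.

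Conversely, an ESH sequence with $T$ terms can be forced on the algorithm. Take any $x_{T+1}\in C$ and consider
$$\min\sum_{k=1}^{T+1}k\delta_k\quad\text{s.t.}\quad x=\sum_{k=1}^{T+1}\delta_kx_k,\quad\sum_{k=1}^{T+1}\delta_k=1,\quad\delta\in\{0,1\}^{T+1},\quad F(x)\le0. \tag{2}$$
The cut $l_j$ excludes $x_j$ and keeps all later points. With the given $z_k$ and $\xi_k$, the $k$th subproblem of Algorithm 1 thus has the unique solution $x_k$.

Throughout, $d=n-2$ and $|\cdot|$ is the Euclidean norm. The notation $O(\cdot)$, $\lesssim$ and $\asymp$ hides constants that depend only on $F$, $X$ and $\varepsilon$, unless otherwise stated.

### 2.2 Example 1

Let $n\ge3$, $\varepsilon<1$ and $X=[-4,4]^{n-1}\times[0,2]$, and consider
$$\min\ t-3\delta\quad\text{s.t.}\quad F(w,t)=\max\{|w|-t,\ t-1\}\le0,\quad t\ge2\delta,\quad(w,t)\in X,\quad\delta\in\{0,1\}. \tag{3}$$
The unique optimal solution is the origin, and the minimax interior point is $(0,1/2)$. Instead, choose $z_k=(0,h_k)$ with $0<h_k\le1/4$. These points lie between the minimax point and the optimum, and their depths are $h_k$.

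For unit vectors $\omega_k$, set
$$x_k=\big(2(1+\kappa_k)\omega_k,\ 2\big),\qquad\kappa_k=\frac{3h_k}{2(1-2h_k)}\le3h_k .$$
Then $F(x_k)\ge1$, the line search gives $y_k=(\omega_k/2,1/2)$, and the cut is $\omega_k^Tw\le t$. If $|\omega_k-\omega_j|^2\ge6h_k$, then $\omega_j^T\omega_k\le1-3h_k$, so $x_k$ satisfies cut $j$.

The $k-1$ spherical caps to be avoided have total measure $O(kh_k^{d/2})$. Hence there is a constant $c_n>0$ such that $\omega_k$ can be chosen whenever
$$h_k\le c_nk^{-2/(n-2)}. \tag{4}$$
Together with $\delta=1$, the point $x_k$ is then optimal for the relaxation, with value $-1$.

If (4) holds for all $k$, the algorithm can therefore run forever, although the interior points move along a straight line to the optimum. With the fixed point $(0,h)$ it can take $\lfloor(c_n/h)^{(n-2)/2}\rfloor$ iterations. By (2), with $x_{T+1}=0$, the same count is obtained with unique subproblem solutions. Note that $F$ is nonsmooth at the optimum, so (3) belongs to the setting of [6].

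### 2.3 Proof of convergence

First, the line searches are brought into a normal form. The number of terms is then bounded in three different ways in Lemmas 2–4, and the bounds are combined in Theorem 1.

**Lemma 1** *After $O(1)$ terms have been deleted, a finite ESH sequence splits into $O(1)$ subsequences. For each of them there are a map $\Pi:C\to\mathbb R^{d+1}\times\mathbb R$ with Lipschitz constant $O(1)$ and affine functions $A_j$ on $\mathbb R^{d+1}$, with gradients $u_j=(a_j,b_j)\in\mathbb R^d\times\mathbb R$, such that the following hold.*

1. *$\Pi(y_k)=(v_k,r_k)$ and $\Pi(z_k)=(v_k,r_k)-\ell_k(\nu_k,\sigma_k)$, where $\ell_k>0$ and $\nu_k=(e_k,1)$. All of $u_k,v_k,e_k,\sigma_k,\ell_k$ are $O(1)$.*
2. *The function $\Gamma_{jk}(s)=r_k-s\sigma_k-A_j(v_k-s\nu_k)$ is nonnegative on $[0,\ell_k]$, and $\Gamma_{jk}(\ell_k)\gtrsim h_k$.*
3. *$\Gamma_{kk}(s)=\theta_ks$ with $\theta_k>0$, and $\Gamma_{jk}$ is nonincreasing for $j<k$.*

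*In particular,*
$$(u_k-u_j)^T\nu_k\ge\theta_k\qquad\text{for }j<k. \tag{5}$$

*Proof* By compactness, $\{x\in X\mid F(x)\ge\varepsilon\}$ is covered by finitely many sets $\{\lambda>\varepsilon/2\}$, where each $\lambda$ is an affine minorant of $F$. Split the sequence according to a set containing $x_k$, and consider one part. Choose affine coordinates $(w,t)$ with $t=1-2\lambda/\varepsilon$. Then $t\ge1$ on $C$, while $t<0$ at $x_k$.

The segment from $y_k$ to $x_k$ meets $\{t=0\}$ at a point $x_k'=(\omega_k,0)\in X$. Since $l_j\le F$, condition (1) gives $l_j(x_k')\le0$ for $j<k$. Since $l_k(z_k)<0=l_k(y_k)$, it also holds that $l_k(x_k')>0$.

Define $\Pi(w,t)=(W,\tau)=(w/t,1/t)$. This map takes the segment from $z_k$ to $y_k$ to a segment with direction $(\omega_k,1)$. If $l_j=\mu_j^Tw+\beta_jt+\gamma_j$, then
$$l_j/t=\mu_j^TW+\gamma_j\tau+\beta_j .$$
This is affine in $(W,\tau)$, and its derivative in the direction $(\omega_k,1)$ is $l_j(x_k')$.

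Delete the last term of the part. For every remaining $j$, the function $\mu_j^T\omega+\gamma_j$ is positive at $\omega_j$ and nonpositive at the deleted $\omega_k$. Hence $\mu_j\neq0$ and $|\gamma_j|\lesssim\|\mu_j\|_\infty\lesssim1$. Split further according to the position and sign of a largest entry of $\mu_j$ in absolute value.

Let $r$ be the corresponding coordinate of $W$, with a suitable sign, and let $v$ consist of the other coordinates of $W$ followed by $\tau$. Then
$$\frac{l_j}{t\,\|\mu_j\|_\infty}=A_j(v)-r$$
with $u_j=O(1)$. Claim 1 follows. Claim 2 follows from $l_j\le0$ on $C$ and $l_j(z_k)\le-h_k$. Claim 3 follows from $l_k(y_k)=0$ and the signs of $l_j(x_k')$. Finally, the left-hand side of (5) is the derivative of $\Gamma_{kk}-\Gamma_{jk}$. $\square$

In Lemmas 2–4, a *class* is a nonempty set of $T$ terms from one of these subsequences, renumbered $1,\dots,T$, such that for some $\eta,\theta>0$
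$$\Gamma_{jk}(\ell_k)\ge\eta\quad\text{and}\quad\theta\le\theta_k<2\theta\qquad\text{for all }j,k.$$
Set $\ell=\eta/(16\theta)$. Since $\theta_k\ell_k\ge\eta$, it holds that $8\ell<\ell_k$. Thus $\ell\lesssim1$ and $\eta\lesssim\theta\lesssim1$.

For $0\le s\le2\ell$ one has $\Gamma_{kk}(s)\le\eta/4$. Moreover $\Gamma_{jk}(s)\ge0$ for all $j$, and $\Gamma_{jk}(s)\ge\Gamma_{jk}(\ell_k)\ge\eta$ for $j<k$. At the points $v_k-s\nu_k$ with $0\le s\le 2\ell$, this gives
$$A_k-A_j\ge-\eta/4\quad\text{for all }j,\qquad A_k-A_j\ge3\eta/4\quad\text{for }j<k. \tag{6}$$

Choose $s_k\in[0,\ell)$ so that the last coordinate of $Q_k=v_k-s_k\nu_k$ is a multiple of $\ell$. Let $q_k\in\mathbb R^d$ be the other coordinates of $Q_k$. Terms with the same last coordinate are said to form a *slice*. There are $O(1/\ell)$ slices.

**Lemma 2** *If $j<k$ belong to the same slice, then*
$$(a_k-a_j)^T(q_k-q_j)\ge\eta/2. \tag{7}$$
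*Consequently $T\lesssim\theta\eta^{-n/2}$.*

*Proof* The left-hand side equals $(A_k-A_j)(Q_k)-(A_k-A_j)(Q_j)$, which is at least $3\eta/4-\eta/4$ by (6). Since $|a+q|^2\ge4a^Tq$, the bounded points $a_k+q_k$ of a slice are $\sqrt{2\eta}$-separated. A slice therefore has $O(\eta^{-d/2})$ terms, and $T\lesssim\ell^{-1}\eta^{-d/2}\asymp\theta\eta^{-n/2}$. $\square$

For the other two bounds, define on $\mathbb R^d$
$$\varphi_k(w)=b_k+a_k^Tw-\tfrac12|a_k|^2,\qquad H_k=\max_{j\le k}\varphi_j,\qquad w_k=a_k+e_k .$$
Direct expansion and (5) give
$$\varphi_k(w_k)-\varphi_j(w_k)=(u_k-u_j)^T\nu_k+\tfrac12|a_k-a_j|^2\ge\theta+\tfrac12|a_k-a_j|^2\quad\text{for }j<k. \tag{8}$$
Let $B$ be a closed ball of radius $O(1)$ that contains the ball of radius $\sqrt\theta$ around every $w_k$. For $k\ge2$, define the compact convex set
$$E_k=\{w\in B\mid\varphi_k(w)\ge H_{k-1}(w)+\theta/2\}.$$
Volumes are $d$-dimensional, and a point has volume one if $d=0$.

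**Lemma 3** *The set $E_k$ contains the ball of radius $\sqrt\theta$ around $w_k$, and $\sum_{k\ge2}\operatorname{vol}E_k\lesssim1/\theta$. Consequently $T\lesssim\theta^{-n/2}$.*

*Proof* For $j<k$, inequality (8) gives
$$\varphi_k(w)-\varphi_j(w)\ge\theta+\tfrac12|a_k-a_j|^2+(a_k-a_j)^T(w-w_k)\ge\theta-\tfrac12|w-w_k|^2,$$
which proves the first claim. Furthermore,
$$\frac\theta2\sum_{k\ge2}\operatorname{vol}E_k\le\int_B(H_T-H_1)\lesssim1 .$$
Hence $(T-1)\theta^{d/2}\lesssim1/\theta$. $\square$

Lemmas 2 and 3 give the sharp exponent for $n\le4$. In higher dimensions the two bounds cannot be tight at the same time, as the next lemma shows.

**Lemma 4** *If $n\ge3$, then $T\lesssim\eta^{-1}\theta^{-(n-3)/2}$.*

*Proof* Divide $\mathbb R^d$ into cubes of diameter $\sqrt\theta$. A *cell* consists of the terms of one slice for which $a_k+q_k$ lies in a given cube. There are $O(\ell^{-1}\theta^{-d/2})$ cells.

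Let $j<k$ be in the same cell. By (7), $|a_k-a_j|^2\le\theta$ and $(a_k-a_j)^T(q_k-q_j)\le\theta/4$. Together with (6), this gives
$$(A_k-A_j)(Q_k)\le(\theta+\eta)/4,\qquad(A_k-A_j)(Q_k-\ell\nu_k)\ge0 .$$
Subtracting shows that $(u_k-u_j)^T\nu_k\lesssim\theta/\ell$. By the identity in (8),
$$\varphi_k(w_k)-\varphi_j(w_k)\lesssim\theta/\ell. \tag{9}$$

For $k\ge2$, define
$$M_k=\{a\in\mathbb R^d\mid(a-a_k)^T(w-w')\le\theta/4\ \text{ for all }w,w'\in E_k\}.$$
This set is symmetric about $a_k$, and by Lemma 3 it lies within distance $\sqrt\theta$ of $a_k$. By John's theorem [8], there is an origin-centered ellipsoid $\mathcal E$ such that a translate of $E_k$ lies between $\mathcal E$ and $d\mathcal E$. Then $M_k-a_k$ contains $\frac{\theta}{8d}\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. Therefore
$$\operatorname{vol}M_k\cdot\operatorname{vol}E_k\gtrsim\theta^d. \tag{10}$$

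Next it is shown that, for $j\ge2$, $a\in M_j$ and $w\in B$,
$$H_j(w)\ge\varphi_j(w)+(a-a_j)^T(w-w_j)-\theta/2. \tag{11}$$
For $w\in E_j$ this is immediate. Otherwise, consider the convex function $g=H_{j-1}-\varphi_j$. Write $w=w_j+\gamma(w'-w_j)$ with $\gamma>1$, $w'\in E_j$ and $g(w')=-\theta/2$. Since $g(w_j)\le-\theta$, convexity gives $g(w)\ge\gamma\theta/2-\theta$. Thus
$$H_j(w)-\varphi_j(w)=\max\{0,g(w)\}\ge g(w)/2\ge\gamma\theta/4-\theta/2 .$$
As $(a-a_j)^T(w-w_j)\le\gamma\theta/4$, inequality (11) follows.

Define the affine functions $\pi_k(a)=\varphi_k(w_k)-a^Tw_k$. For $2\le j<k$, inequality (8) gives $\varphi_k(w_k)\ge\theta+H_j(w_k)$. Applying (11) at $w=w_k$ yields
$$\pi_k(a)\ge\pi_j(a)+\theta/2\qquad\text{for all }a\in M_j. \tag{12}$$

Suppose that a point $a$ belongs to $m\ge2$ of the sets $M_i$ of one cell, and let $j$ and $k$ be the first and last of these indices. Applying (12) to consecutive indices gives $(\pi_k-\pi_j)(a)\ge(m-1)\theta/2$. The affine function $\pi_k-\pi_j$ is nonnegative on $M_j$, which is symmetric about $a_j$. Hence, by (9),
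$$(m-1)\theta/2\le2(\pi_k-\pi_j)(a_j)=2\big(\varphi_k(w_k)-\varphi_j(w_k)\big)\lesssim\theta/\ell .$$

The sets $M_i$ of one cell thus overlap at most $O(1/\ell)$ times, and they lie in a ball of radius $2\sqrt\theta$. Summing over all cells gives $\sum_{k\ge2}\operatorname{vol}M_k\lesssim\ell^{-2}$. By (10), Lemma 3 and the Cauchy–Schwarz inequality,
$$(T-1)\theta^{d/2}\lesssim\sum_{k\ge2}(\operatorname{vol}M_k\cdot\operatorname{vol}E_k)^{1/2}\lesssim\ell^{-1}\theta^{-1/2}.$$
Substituting $\ell=\eta/(16\theta)$ proves the lemma. $\square$

**Theorem 1** *There is a constant $K=K(F,X,\varepsilon)$ such that, for $0<h\le1$, every ESH sequence has at most $Kh^{-\alpha_n}$ terms with $h_k\ge h$. If $h_k\ge c_0k^{-p}$ for all $k$, with $c_0>0$ and $0\le p<1/\alpha_n$, then Algorithm 1 stops after finitely many iterations.*

*Proof* It suffices to consider a finite sequence with all $h_k\ge h$, and one of its subsequences from Lemma 1. Divide it into classes with $\eta\asymp h$ and $\theta$ running over the powers of two. For any $\theta_*>0$, Lemma 2 shows that the classes with $\theta\le\theta_*$ contain $O(\theta_*h^{-n/2})$ terms in total.

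If $n\le4$, choose $\theta_*=h^{n/(n+2)}$. By Lemma 3, the other classes contain $O(\theta_*^{-n/2})$ terms. If $n>4$, choose $\theta_*=h^{(n-2)/(n-1)}$. By Lemma 4, the other classes contain $O(h^{-1}\theta_*^{-(n-3)/2})$ terms. In each case both contributions are $O(h^{-\alpha_n})$.

For the second statement, assume without loss of generality that $c_0\le1$. If $k$ iterations are completed, then $k\le Kc_0^{-\alpha_n}k^{p\alpha_n}$, which bounds $k$. $\square$

On termination, $x_k$ satisfies the nonlinear constraints within $\varepsilon$, and $c^Tx_k$ is at most the optimal value of (P). This is the same guarantee as in [10].

**Remark 1** The standard bounds mentioned in Sect. 1 are obtained as follows. Since $|x_k-y_k|\gtrsim1$, depth at least $h$ implies $l_k(x_k)\gtrsim h$ and $-l_j(y_k)\gtrsim h$ for $j<k$. The first inequality separates the points $x_k$ by order $h$, which gives $O(h^{-n})$. The second separates the points $y_k+\xi_k/|\xi_k|$, which lie on a convex surface, by order $\sqrt h$. This gives $O(h^{-(n-1)/2})$.

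### 2.4 Interior points that stay together

A smaller exponent is obtained if the interior points differ by no more than a multiple of their depth.

**Theorem 2** *Let $n\ge3$, $R\ge0$ and $0<h\le1$. An ESH sequence in which all $h_k\ge h$ and all $z_k$ lie in a ball of radius $Rh$ has at most $Kh^{-(n-2)/2}$ terms, where $K=K(F,X,\varepsilon,R)$.*

*Proof* Here the constants may also depend on $R$. Consider a subsequence from Lemma 1. The number $\Gamma_{jk}(\ell_k)$ is the value of $r-A_j(v)$ at $\Pi(z_k)$, and it is $\gtrsim h$. Hence
$$\theta_j\ell_j=\Gamma_{jj}(\ell_j)\le\Gamma_{jk}(\ell_k)+O(h)\lesssim\Gamma_{jk}(\ell_k).$$

Group the terms by $\zeta\le\theta_k\ell_k<2\zeta$ and $\rho\le\ell_k<2\rho$, where $\zeta$ and $\rho$ are powers of two. Only groups with $h\lesssim\zeta\lesssim\rho\lesssim1$ occur. Each group is a union of at most two classes with $\eta\asymp\zeta$ and $\theta\asymp\zeta/\rho$, so that $\ell\asymp\rho$.

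The points $Q_k$ of a group are within $O(\rho+h)=O(\rho)$ of each other, so each class has $O(1)$ slices. On a slice, the points $a_k+q_k/\rho$ form a set of diameter $O(1)$, and by (7) they are $\sqrt{2\eta/\rho}$-separated. The group therefore has $O((\rho/\zeta)^{d/2})$ terms. Since $d\ge1$, summing over $\rho$ and $\zeta$ gives $O(h^{-d/2})$. $\square$

The case $R=0$ is the original ESH algorithm, and Example 1 shows that the bound is then attained.

Theorem 2 also applies to points $z_k=\bar x+\mu_k(z_0-\bar x)$ moving along a line, where $\bar x\in C$, $F(z_0)<0$ and $0<\mu_k\le1$. Their depths are at least $\mu_k|F(z_0)|$. Applying the theorem to each dyadic range of $\mu_k$ shows that $O(\mu^{-(n-2)/2})$ terms have $\mu_k\ge\mu$, with a constant depending also on $\bar x$ and $z_0$. Termination is thus guaranteed for $\mu_k=c_0k^{-p}$ with $p<2/(n-2)$. By (4), it can fail for $p=2/(n-2)$.

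## 3 Worst-case instances

In this section it is shown that the exponent $\alpha_n$ cannot be improved. First, vectors $u_k$ and $\nu_k$ satisfying (5) are constructed. They are then turned into the cuts and search lines of a smooth problem. The hidden constants now depend only on $n$. Set
$$\kappa=\min\{d,2\},\qquad\chi=n-\kappa/2,\qquad\text{so that}\qquad\alpha_n=d/2+1/\chi .$$

### 3.1 Patterns

Fix an integer $J\ge4$, and let
$$\Lambda=4^J,\qquad\theta=\tfrac14\,6^{-(d-\kappa)}\Lambda^{1-\chi},\qquad s=\sqrt{2\theta/\Lambda}.$$
A *marked point* is a triple $P=(a,\beta,f)$, where $\beta\in\mathbb R$ and the vectors $a$ and $f$ have the same dimension. For two marked points define
$$D(P,P')=\beta-\beta'+f^T(a-a'),\qquad G(P,P')=D(P,P')+\tfrac12|a-a'|^2 .$$
Note that $G(P,P')\ge\beta-\beta'-|f|^2/2$.

A *pattern with gap $\gamma$ and height $\eta$* is a finite set of marked points with $a=O(1)$, each having an integer rank, such that:

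- (a) $0\le\beta\le\eta/2$ and $|f|^2\le\eta$;
- (b) $|D(P,P')|\le4J^2\Lambda|a-a'|^2$ for all pairs;
- (c) $G(P,P')\ge\gamma$ if $P$ has a higher rank than $P'$, and $G(P,P')\ge\theta$ if the ranks are equal and $P\ne P'$.

By (a), $G\ge-\eta$ for all pairs. The first pattern is the Whitney-type one.

**Lemma 5** *In dimension $\kappa$ there is a pattern with gap $\theta$, height $2\Lambda^{\kappa/2}\theta$ and at least $s^{-\kappa}$ points.*

*Proof* For $\kappa=0$ take one point with $\beta=0$. Otherwise, for digits $\delta_0,\dots,\delta_{J-1}\in\{0,1\}^\kappa$ and $m\in\{0,\dots,\lceil1/(2^Js)\rceil-1\}^\kappa$, set
$$a=s\Big(3\cdot2^Jm+\sum_{i=0}^{J-1}2^i(1+i/J)\,\delta_i\Big),\qquad f=0 .$$
Read each $\delta_i$ as a binary number in $\{0,\dots,2^\kappa-1\}$. The rank is the integer whose $i$th digit in base $2^\kappa$ is this number, and $\beta$ is $\theta$ times the rank. The number of points and (a) are clear, and $a=O(1)$ since $2^Js\le1$.

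If $m\ne m'$, then $|a-a'|\ge2^Js$ and $|D|\le4^J\theta$. If $m=m'$ and $i$ is the highest differing digit, then $|a-a'|\ge2^is/J$ and $|D|\le4^{i+1}\theta$. Since $\theta=\Lambda s^2/2$, property (b) holds in both cases.

A higher rank gives $G\ge D\ge\theta$. Distinct points of equal rank have $m\neq m'$, so that $G\ge4^Js^2/2=\theta$. $\square$

The second pattern has the shape of a sawtooth built from short parabolic arcs.

**Lemma 6** *If $\theta\le\gamma\le1/\Lambda$, there is a one-dimensional pattern with gap $\gamma$, height $2\Lambda\gamma$ and at least $1/s$ points.*

*Proof* Let $\rho=\sqrt{\gamma/\Lambda}$, so that $\Lambda\rho\le1$. For $i\in\{0,\dots,\Lambda-1\}$, $m\in\{0,\dots,\lceil1/(\Lambda\rho)\rceil-1\}$ and $o\in s\mathbb Z\cap[0,\rho)$, take the point of rank $i$ given by
$$\bar a=2\rho(i+3\Lambda m),\qquad a=\bar a+o,\qquad\beta=\gamma(i+1)-\Lambda o^2/2,\qquad f=\Lambda o .$$
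The number of points, the bound $a=O(1)$ and (a) are immediate. Expansion gives
$$D=\gamma(i-i')+\tfrac12\Lambda(o-o')^2+\Lambda o(\bar a-\bar a').$$

If $\bar a=\bar a'$, then $D=\Lambda|a-a'|^2/2$. This gives (b), and it gives $G\ge\theta$ for distinct points. Otherwise $|a-a'|\ge|\bar a-\bar a'|/2\ge\rho$ and $|i-i'|\le|a-a'|/\rho$. Thus $|D|\le4\Lambda|a-a'|^2$, and (b) is proven.

If $m=m'$ and $i>i'$, all three terms of $D$ are nonnegative and $G\ge\gamma$. If $m\ne m'$ and $i\ge i'$, then $\Delta=|\bar a-\bar a'|\ge4\Lambda\rho$ and $|a-a'|\ge3\Delta/4$. Hence
$$G\ge\tfrac9{32}\Delta^2-\Lambda\rho\Delta\ge\tfrac1{32}\Delta^2\ge\tfrac12\Lambda\gamma\ge\gamma .\qquad\square$$

### 3.2 An infinite sequence of cuts

**Lemma 7** *There are bounded infinite sequences $u_k=(a_k,b_k)$ and $\nu_k=(e_k,1)$ in $\mathbb R^{d+1}$ with $b_k\ge1$, and numbers $\theta_k,\ell_k\in(0,1]$, such that (5) holds and*
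$$\ell_k\,|(u_k-u_j)^T\nu_k|\le|u_k-u_j|^2\quad\text{for all }j,k, \tag{13}$$
$$\theta_k\ell_k\gtrsim k^{-1/\alpha_n}\log^{-6}(k+1). \tag{14}$$

*Proof* Let pattern $0$ be given by Lemma 5, with gap $\gamma_0=\theta$ and height $\eta_0=2\Lambda^{\kappa/2}\theta$. For $i=1,\dots,d-\kappa$, let pattern $i$ be given by Lemma 6, with gap $\gamma_i=3\eta_{i-1}$ and height $\eta_i=6\Lambda\eta_{i-1}$. The choice of $\theta$ gives $\eta_{d-\kappa}=1/(2\Lambda)$, so the lemma applies. Moreover,
$$\gamma_i\ge\theta+\eta_0+\dots+\eta_{i-1},\qquad\eta_0+\dots+\eta_{d-\kappa}\le1/\Lambda .$$

Form the product of these patterns by concatenating the vectors $a$, concatenating the vectors $f$, and adding the numbers $\beta$. The result is called a *layer*. It has at least $s^{-d}$ points. Both $D$ and $G$ are sums over the factors, so a layer satisfies (a) with $\eta=1/\Lambda$, and it satisfies (b).

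Order the layer lexicographically by ranks, starting from pattern $d-\kappa$, with ties broken arbitrarily. Suppose that $P$ comes after $P'$. If the first difference of ranks occurs in pattern $i$, that pattern contributes at least $\gamma_i$ to $G(P,P')$. The patterns with larger index contribute nonnegative amounts, and those with smaller index contribute at least $-(\eta_0+\dots+\eta_{i-1})$. If all ranks agree, all contributions are nonnegative and one is at least $\theta$. In both cases $G(P,P')\ge\theta$.

*Stage $J$* consists of copies of this layer in which $\beta$ is shifted by
$$-\frac1J+\frac{2i}\Lambda,\qquad i=1,\dots,\Big\lfloor\frac{\Lambda}{2J(J+1)}\Big\rfloor-1 .$$
List the layers of all stages $J=4,5,\dots$ by increasing shift, and let $P_k=(a_k,\beta_k,f_k)$ be the resulting sequence. The values of $\beta$ in a layer of stage $J$ are at distance at least $4^{-J}$ from those in every other layer of any stage. Define
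$$b_k=b_0+\beta_k-\tfrac12|a_k|^2,\qquad e_k=a_k+f_k,$$
where the constant $b_0$ makes all $b_k\ge1$. Then $(u_k-u_j)^T\nu_k=G(P_k,P_j)$.

Let $k$ belong to stage $J$, and let $\theta_k$ be the value of $\theta$ for this stage. Within a layer, (5) has already been shown. If $j$ belongs to an earlier layer, then
$$G(P_k,P_j)\ge\beta_k-\beta_j-\tfrac12|f_k|^2\ge1/(2\Lambda)\ge\theta_k .$$

Within a layer, (b) gives $|G(P_k,P_j)|\lesssim J^2\Lambda|u_k-u_j|^2$. If $j$ is in any other layer, then $|u_k-u_j|\gtrsim|\beta_k-\beta_j|\ge1/\Lambda$, and therefore
$$|G(P_k,P_j)|\lesssim|u_k-u_j|\lesssim\Lambda|u_k-u_j|^2 .$$
Thus (13) holds with $\ell_k\asymp1/(J^2\Lambda)$, and $\theta_k\ell_k\asymp J^{-2}\Lambda^{-\chi}$.

Finally, $s^2\asymp\Lambda^{-\chi}$, so stage $J$ has $\gtrsim J^{-2}\Lambda s^{-d}\asymp J^{-2}\Lambda^{\chi\alpha_n}$ points. For $J>4$, counting the previous stage gives $k\gtrsim J^{-2}\Lambda^{\chi\alpha_n}$. Hence $J\lesssim\log(k+1)$ and
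$$\theta_k\ell_k\gtrsim k^{-1/\alpha_n}J^{-2-2/\alpha_n}.$$
Since $\alpha_n\ge1/2$, this proves (14). The finitely many terms of stage 4 only affect the constant. $\square$

### 3.3 Construction of the constraint

**Theorem 3** *For every $n\ge2$ there are a box $X\subset\mathbb R^n$, a convex function $F$ with Lipschitz continuous gradient, and a linear objective with the following properties for every $\varepsilon\le1$.*

1. *Let $0<h_k\le k^{-1/\alpha_n}\log^{-6}(k+1)$ be prescribed. On the problem with only the constraints $x\in X$ and $F(x)\le0$, Algorithm 1 has an infinite run with depths $h_k$. All relaxations in this run have the same optimal value, which is strictly below that of the problem.*
2. *For every sufficiently small $h>0$ there is a problem of the form (2), with the same $F$, on which Algorithm 1 takes $\gtrsim h^{-\alpha_n}\log^{-6\alpha_n}(1/h)$ iterations with suitable interior points of depth $h$. Every subproblem in this run has a unique solution.*

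*Proof* Take the sequences from Lemma 7, and use coordinates $(w,t,r)\in\mathbb R^d\times\mathbb R\times\mathbb R$. Define
$$A_j(w,t)=a_j^Tw+b_j-2|u_j|^2t,\qquad V_k(t)=\big(e_k+4t(a_k-b_ke_k),\ t\big).$$
Expansion gives the identity
$$(A_k-A_j)(V_k(t))=(1-4b_kt)\,(u_k-u_j)^T\nu_k+2t|u_k-u_j|^2 .$$

Let $t_k=1/(4b_k)$, $t_*=\inf_kt_k>0$ and $I_k=[t_k,\ t_k(1+\ell_kt_k)]$. For $t\in I_k$ one has $|1-4b_kt|\le\ell_kt$. By (13), the identity then gives $(A_k-A_j)(V_k(t))\ge t_*|u_k-u_j|^2$. Since $|\nabla A_k-\nabla A_j|\lesssim|u_k-u_j|$, there is a $\lambda>0$ such that
$$(A_k-A_j)(V_k(t))\ge\tfrac\lambda2|\nabla A_k-\nabla A_j|^2\qquad\text{for all }j,k\text{ and }t\in I_k. \tag{15}$$

Define
$$\psi(v)=\min_{v'}\Big\{\sup_j\Big(A_j(v')+\tfrac\lambda2|\nabla A_j|^2\Big)+\tfrac1{2\lambda}|v-v'|^2\Big\}.$$
This is the Moreau envelope of a finite convex function, so it is convex and has a Lipschitz continuous gradient. Keeping only one index in the supremum gives $\psi\ge A_j$ for every $j$.

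For $v=V_k(t)$ with $t\in I_k$, the choice $v'=v-\lambda\nabla A_k$ and (15) give
$$\psi(v)\le\sup_j\Big(A_j(v)+\tfrac\lambda2|\nabla A_j-\nabla A_k|^2\Big)\le A_k(v).$$
At these points, therefore, $\psi=A_k$ and $\nabla\psi=\nabla A_k$.

The $k$th search line is
$$t\mapsto\big(V_k(t),\ A_k(V_k(t))+\theta_k(t/t_k-1)\big).$$
Let $x_k$ and $y_k$ be its points at $t=0$ and $t=t_k$. Let $X$ be a box, with $t$-range $[0,1]$, that contains the parts $0\le t\le1$ of all these lines. Set
$$F(w,t,r)=\psi(w,t)+M\max\{0,t_*-t\}^2-r,$$
where $M$ is so large that $F>1$ on the face $t=0$ of $X$. The objective is to minimize $t$. Its optimal value over $C$ is positive.

On the $k$th line, $F=-\theta_k(t/t_k-1)$ for $t\in I_k$. Thus $F(y_k)=0$, and a point $z_k$ of any depth in $(0,\theta_k\ell_kt_k]$ is available on the line beyond $y_k$. The cut generated at $y_k$ is $A_k(w,t)\le r$.

By (5), the point $x_k=(e_k,0,u_k^T\nu_k-\theta_k)$ satisfies all earlier cuts. It lies on the face $t=0$, so it is optimal for the $k$th relaxation, and $F(x_k)>1$. Multiplying $F$ by a large constant leaves the cuts unchanged, and by (14) it makes all the prescribed depths available. This proves statement 1.

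For statement 2, let $T$ be the largest integer with $T^{-1/\alpha_n}\log^{-6}(T+1)\ge h$. Then $T\gtrsim h^{-\alpha_n}\log^{-6\alpha_n}(1/h)$. Choose $h_k=h$ for $k\le T$, and apply (2) to these $T$ terms. $\square$

## 4 Comparison of interior point strategies

The worst-case exponents are collected in Table 1. For a decay rate $k^{-p}$, termination is guaranteed when $p$ is below the critical value. Above it, termination can fail for suitable problems and choices of optimal subproblem solutions.

**Table 1** Sharp exponents for $n$ nonlinear variables

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Exponent of $1/h$, changing points | 1/2 | 9/10 | 4/3 | 7/4 | 11/5 | 8/3 |
| Exponent of $1/h$, fixed point | – | 1/2 | 1 | 3/2 | 2 | 5/2 |
| Critical $p$, changing points | 2 | 10/9 | 3/4 | 4/7 | 5/11 | 3/8 |
| Critical $p$, points on a line | – | 2 | 1 | 2/3 | 1/2 | 2/5 |

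The results give a safeguard for solvers that update the interior point. Let $z_0$ be the minimax point, assumed to have positive depth, and let $\bar x_k\in C$ be arbitrary, for instance the best known feasible solution. By convexity,
$$z_k=(1-k^{-p})\,\bar x_k+k^{-p}z_0$$
has depth at least $k^{-p}|F(z_0)|$. By Theorem 1, any $0\le p<1/\alpha_n$ preserves termination, however the points $\bar x_k$ are chosen. The choice $p=2/n$ is admissible in every dimension, since $\alpha_n<n/2$.

Example 1 shows that closeness to the optimum is not by itself an advantage. There the minimax point needs a bounded number of iterations, while a point at distance $h$ from the optimum can need order $h^{-(n-2)/2}$. This is a worst-case statement. No numerical experiments are reported here, and nothing is claimed about typical instances.

## 5 Future work

A polylogarithmic gap remains between Theorems 1 and 3, and the critical case $p=1/\alpha_n$ is undecided. The dependence of the constants on $\varepsilon$ and $n$ has not been optimized.

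The infinite runs use relaxations with several optimal solutions. The runs with unique solutions are finite, and they use more binary variables as $h$ decreases. For a fixed problem with a fixed tie-breaking rule, faster decay might be admissible.

Finally, the sharpness of Theorem 2 was shown with a nonsmooth constraint. The exponent for a fixed interior point may be smaller when the constraints have Lipschitz continuous gradients.

## 6 Conclusions

The effect of the depth of the interior point on the ESH algorithm was determined for a fixed positive tolerance. With changing interior points, the worst-case number of iterations grows as $h^{-\alpha_n}$ up to a polylogarithmic factor, even for a single smooth constraint. With a fixed point, $n\ge3$ and general convex constraints, it grows as $h^{-(n-2)/2}$. The upper bounds do not depend on the linear constraints, the integer restrictions or the choice of subproblem solutions. In this generality, $1/\alpha_n$ is the critical polynomial rate at which the interior points may approach the boundary.
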